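\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sR}{\mathsf R}
\newcommand{\bp}{\mathbf p}
\newcommand{\bw}{\mathbf w}
\newcommand{\bc}{\mathbf c}
\newcommand{\bK}{\mathbf K}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

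\title{Reconstructing a separable cost function in a mean-field game:
uniqueness with analytic interaction, non-uniqueness without interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a running cost $F(x,m)=G(m)+f(x)$ from two averages of the
initial value function, in a quadratic mean-field game on a smooth bounded domain with
reflecting boundary. This problem was left open by Ren, Soedjak, Wang and Zhai. We settle
it in every dimension for smooth $f$ and real analytic $G$. If $G$ is not constant, the two
numbers, measured on any nonempty open set of initial probability densities, determine $F$.
No monotonicity, smallness or known background solution is needed. The game may have many
equilibria, and each measurement may come from an arbitrary, unknown one. If $G$ is
constant, uniqueness fails on every such domain and for every horizon: for each $N$ there is
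a nonempty open set of costs $f$ whose entire initial value function is produced by at least
$N$ different smooth costs. We prove this as a non-uniqueness theorem for the potential in
the Neumann heat equation with final data, valid for any prescribed positive continuous
initial state.
\end{abstract}

\section{Introduction}

We are concerned with identifying the running cost of a mean-field game (MFG)~\cite{LL}.
Fix a horizon $T>0$ and a bounded connected open set $\Omega\subset\R^d$, $d\ge1$, with
smooth boundary, scaled so that $|\Omega|=1$. The value function $u$ and the density $m$ of
the players satisfy
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{ll}
-\partial_tu-\Delta u+\frac12|\nabla u|^2=F(x,m) &\text{in }\Omega\times(0,T),\\
\partial_tm-\Delta m-\nabla\cdot(m\nabla u)=0 &\text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu m=0 &\text{on }\partial\Omega\times(0,T),\\
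u(\cdot,T)=0,\quad m(\cdot,0)=m_0 &\text{in }\Omega.
\end{array}\right.
\end{equation}
An experiment consists of choosing a probability density $m_0$ and recording
\begin{equation}\label{eq:data}
V=\int_\Omega u(x,0)\,dx,\qquad W=\int_\Omega u(x,0)\,m_0(x)\,dx.
\end{equation}
Ren, Soedjak, Wang and Zhai~\cite{RSWZ} proved that these data determine an entire function
$F=F(m)$ with $F'(1)>0$. They posed the problem of reconstructing a separable cost
\begin{equation}\label{eq:sep}
F(x,m)=G(m)+f(x),
\end{equation}
and pointed out that it is of interest even for known $G$. When $f$ is not constant, there is
no explicit equilibrium at which to linearize. We show that the answer depends on one thing
only, namely whether the players interact.

Much of the uniqueness theory for inverse MFG problems starts from a known constant state.
Liu, Mou and Zhang~\cite{LMZ} measure the whole function $u(\cdot,0)$ and expand at $m=0$,
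assuming $F(x,0)=0$. Liu and Zhang~\cite{LZ} keep the probability constraint by expanding at
$m=1$, where they assume that $F$ vanishes. Both normalizations remove the term $f(x)$.
Unknown stationary states are treated in~\cite{LLZ,LiuLo} with Cauchy data on $\partial\Omega$.
A further difficulty is that \eqref{eq:mfg} can have several solutions if $F$ is not increasing
in $m$~\cite{Cirant}, and the observer need not know which one was played. The recent
survey~\cite{Ren} calls such measurements \emph{hidden-branch data}, and notes that most
results for nonlinear equations concern a single well-posed branch. We will work with
hidden-branch data, in the following class of costs.

\begin{definition}
A real function $F\in C^\infty(\Ob\times(0,\infty))$ is \emph{admissible}, written $F\in\cA$,
if $F(x,\cdot)$ is real analytic on $(0,\infty)$ for each $x\in\Omega$.
\end{definition}

Let $X$ be the closure in $C^3(\Ob)$ of the functions $g\in C^\infty(\Ob)$ with
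$\partial_\nu g=0$ and $\int_\Omega g=0$. Initial densities are taken from
\[
\cP=\{1+g:\ g\in X,\ 1+g>0\text{ on }\Ob\},
\]
with the topology of $X$. Fix $\alpha\in(0,1)$ and let $Q=\Ob\times[0,T]$. An
\emph{equilibrium} is a solution of \eqref{eq:mfg} with $u,m\in C^{2+\alpha,1+\alpha/2}(Q)$
and $m>0$. The measurement map is set-valued:
\[
\cM_F(m_0)=\{(V,W):\ (u,m)\text{ is an equilibrium with initial density }m_0\}.
\]
This set is nonempty, for example, if $F$ is bounded, or if $T$ is small in terms of $F$ and
$m_0$; see Section~\ref{sec:branches}.

\begin{definition}
Two costs $F_1,F_2\in\cA$ are \emph{indistinguishable} if
$\cM_{F_1}(m_0)\cap\cM_{F_2}(m_0)\ne\emptyset$ for all $m_0$ in some nonempty open subset
of $\cP$.
\end{definition}

Section~\ref{sec:results} contains the two main theorems and compares them with earlier work.
They are proved, independently of each other, in Sections~\ref{sec:proof1}
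and~\ref{sec:proof2}. Section~\ref{sec:conclusion} lists what remains open.

\section{Uniqueness and non-uniqueness of reconstruction}\label{sec:results}

Our first result covers games with interaction.

\begin{theorem}\label{thm:unique}
Let $F_1,F_2\in\cA$ be indistinguishable. Assume that one of the following holds:
\begin{itemize}
\item[(a)] $d\ge1$ and $F_1(x,m)=G(m)+f(x)$ with $G$ not constant;
\item[(b)] $d\ge2$ and $F_1(x,\cdot)$ is not constant for a dense set of $x\in\Omega$.
\end{itemize}
Then $F_1=F_2$ on $\Ob\times(0,\infty)$.
\end{theorem}

If $F=f(x)$, the equilibrium is unique and
$u(\cdot,0)=-2\log\big(e^{T(\Delta-f/2)}1\big)$ for every $m_0$. Here and below semigroups
are taken with the Neumann condition. Our second result shows that even this whole function
fails to determine $f$.

\begin{theorem}\label{thm:nonunique}
Let $d\ge1$ and $T>0$. Let $w_0\in C(\Ob)$ be strictly positive, $f_*\in C^\infty(\Ob)$,
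$B\subset\Omega$ a ball, and $N\ge2$ an integer. There exist $\delta>0$ and
$f_0\in C^\infty(\Ob)$, with $f_0=f_*$ outside $B$, such that the following holds. For every
$f\in C^\infty(\Ob)$ with $\|f-f_0\|_\infty\le\delta$, there are $N$ distinct functions
$f_1,\dots,f_N\in C^\infty(\Ob)$ satisfying
\[
e^{T(\Delta-f_i/2)}w_0=e^{T(\Delta-f/2)}w_0,\qquad i=1,\dots,N.
\]
In particular, if $w_0=1$, then $\cM_{f_1}=\dots=\cM_{f_N}=\cM_f$ on $\cP$.
\end{theorem}

Together the two theorems answer the question of~\cite{RSWZ}, for known and for unknown $G$.

\begin{corollary}
For a real analytic function $G$ on $(0,\infty)$ the following are equivalent.
\begin{itemize}
\item[(i)] $G$ is not constant.
\item[(ii)] If $f\in C^\infty(\Ob)$ and $F\in\cA$ is indistinguishable from $G+f$, then
$F=G+f$.
\item[(iii)] If $f_1,f_2\in C^\infty(\Ob)$ and $G+f_1$, $G+f_2$ are indistinguishable, then
$f_1=f_2$.
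\end{itemize}
\end{corollary}

Indeed, Theorem~\ref{thm:unique} gives (i)$\Rightarrow$(ii), the implication
(ii)$\Rightarrow$(iii) is trivial, and Theorem~\ref{thm:nonunique} gives
(iii)$\Rightarrow$(i). The splitting \eqref{eq:sep} is of course unique only up to moving a
constant between $G$ and $f$.

Theorem~\ref{thm:unique} contains the theorem of~\cite{RSWZ} and uses the same two numbers per
experiment. The initial densities need not be close to the uniform one. The equilibria that
produce the data need not be unique or nondegenerate, and may depend on $m_0$ in an arbitrary
way. In~\cite[Section~3.1.3]{Ren}, hidden-branch data for a semilinear elliptic equation are
reduced to a single branch by a covering argument, assuming that there are finitely many
branches and that all are nondegenerate. We use the same idea, and remove these assumptions
with the Sard--Smale theorem. The cost is then read off from the symbol of an operator
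Riccati equation, as in the boundary determination method of Lee and Uhlmann~\cite{LU}.

Theorem~\ref{thm:nonunique} concerns the classical problem of finding a potential from final
data. Uniqueness is known under sign and monotonicity conditions~\cite{Isakov,PK,ZZZ}, and
there are generic local results~\cite{CY}. Counterexamples for the linear source problem
appear in~\cite{Isakov,Kostin}. Cristofol and Kawano~\cite{CK} recently gave an example in
which the solution at one time does not determine the potential, and
\cite[Section~4]{LMZ} discusses non-uniqueness for games on the whole line with unbounded
costs. For \eqref{eq:mfg} the domain, the horizon, the boundary condition and the initial state
$w_0=1$ are all given in advance, and there is no source term to adjust. To our knowledge,
non-uniqueness was not known with all of these prescribed, nor with arbitrarily high
multiplicity on an open set of potentials.

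\section{Proof of Theorem~\ref{thm:unique}}\label{sec:proof1}

We use standard $L^p$ and Schauder estimates for parabolic equations~\cite{LSU}. In the
Hopf--Cole variables $w=e^{-u/2}$, $z=m/w$ (see~\cite{Gueant}), system \eqref{eq:mfg} reads
\begin{equation}\label{eq:hc}
\partial_tw+\Delta w=qw,\quad w(\cdot,T)=1,\qquad
\partial_tz-\Delta z=-qz,\quad z(\cdot,0)=\frac{m_0}{w(\cdot,0)},
\end{equation}
with Neumann conditions, $q=\frac12F(x,m)$ and $m=wz$.

The equation for $w$ runs backward in time, so it needs no compatibility condition at $t=0$.
For an equilibrium we have $q\in C^{2+\alpha,1+\alpha/2}(Q)$. Hence
$u\in C^{4+\alpha,2+\alpha/2}(\Ob\times[0,T/2])$, and
\begin{equation}\label{eq:neumann}
\partial_\nu\partial_tu(\cdot,0)=0\quad\text{on }\partial\Omega.
\end{equation}
If $m_0$ is smooth, then $u$ and $m$ are smooth in $\Omega\times[0,T)$. Indeed, locally in this
set $w$ has two more parabolic H\"older derivatives than $q$. The same then holds for
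$z(\cdot,0)$, for $z$, and for $\frac12F(x,wz)$, so the argument can be iterated.

\subsection{Reduction to smooth branches}\label{sec:branches}

We need a unique continuation lemma of Lions--Malgrange type~\cite{LM}; see~\cite{BC} for the
use of such results in potential games. Let $A=\diag(-\Delta,\Delta)$ with Neumann conditions,
a self-adjoint operator on $H=L^2(\Omega)^2$.

\begin{lemma}\label{lem:uc}
If $y\in H^1(0,T;H)\cap L^2(0,T;D(A))$ satisfies $y(0)=0$ and
$\|y'-Ay\|_H\le C\|y\|_H$ for almost every $t$, then $y=0$.
\end{lemma}

\begin{proof}
Fix $t_1<T$ and a smooth $\chi(t)$ with $\chi=1$ on $[0,t_1]$ and $\chi(T)=0$. Put
$\phi=\tau(T-t)^2/2$ and $\eta=e^\phi\chi y$. As $\eta$ vanishes at both endpoints,
\[
\int_0^T\|\eta'-(A+\phi')\eta\|^2dt\ge-2\int_0^T\langle\eta',(A+\phi')\eta\rangle\,dt
=\tau\int_0^T\|\eta\|^2dt.
\]
The left side is at most $2C^2\int_0^T\|\eta\|^2dt+C'e^{2\phi(t_1)}$, with $C'$ independent of
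$\tau$. For large $\tau$ this gives $(\tau-2C^2)\int_0^{t_1}\|y\|^2dt\le C'$. Let
$\tau\to\infty$ and then $t_1\to T$.
\end{proof}

At an equilibrium $(u,m)$, set
\[
L=-\Delta+\nabla u\cdot\nabla,\quad L^*=-\Delta-\nabla\cdot(\,\cdot\,\nabla u),\quad
M=-\nabla\cdot(m\nabla\,\cdot\,),\quad c=F_m(x,m).
\]
The linearization of \eqref{eq:mfg} in the direction $\gamma\in X$ of the initial density is
\begin{equation}\label{eq:lin}
-\partial_tv+Lv=c\rho,\qquad \partial_t\rho+L^*\rho+Mv=0,\qquad
v(\cdot,T)=0,\quad\rho(\cdot,0)=\gamma,
\end{equation}
with Neumann conditions. If $(v,\rho)$ and $(\tilde v,\tilde\rho)$ solve the two differential
equations, then
\begin{equation}\label{eq:green}
\frac d{dt}\int_\Omega v\tilde\rho
=-\int_\Omega\big(c\rho\tilde\rho+m\nabla v\cdot\nabla\tilde v\big)
=\frac d{dt}\int_\Omega\tilde v\rho .
\end{equation}
For solutions of \eqref{eq:lin} with data $\gamma$ and $\tilde\gamma$, it follows that
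\begin{equation}\label{eq:sym}
\int_\Omega v(\cdot,0)\,\tilde\gamma=\int_\Omega\tilde v(\cdot,0)\,\gamma .
\end{equation}
This symmetry reflects the variational structure of the game~\cite{LL}. Fix $p>d+2$.

\begin{proposition}\label{prop:branch}
Let $F_1,F_2\in\cA$ be indistinguishable. There are an open ball $O\subset X$ with
$1+O\subset\cP$ and smooth maps $O\ni g\mapsto(u_i,m_i)\in W^{2,1}_p(Q)^2$, $i=1,2$, such that
$(u_i,m_i)$ is an equilibrium for $F_i$ with $m_0=1+g$, and the two equilibria have the same
data $(V,W)$.
\end{proposition}

\begin{proof}
First consider a single $F\in\cA$. Given a positive $m\in C(Q)$ and $m_0=1+g\in\cP$, solve the
linear equations \eqref{eq:hc} with $q=\frac12F(x,m)$, and put $\cT(m,g)=wz$. The map $\cT$ is
smooth with values in $W^{2,1}_p(Q)$, which embeds in $C^{\alpha,\alpha/2}(Q)$ and compactly in
$C(Q)$. By Schauder estimates, the equilibria correspond exactly to the zeros of $m-\cT(m,g)$.

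We note in passing that if $|F|\le2K$ for $m$ between $e^{-3KT}\min m_0$ and
$e^{3KT}\max m_0$, then $\cT(\cdot,g)$ preserves these bounds on $m$. Schauder's fixed point
theorem then gives the existence statement made in the introduction.

At an equilibrium, $I-\partial_m\cT$ is a Fredholm operator of index zero on $C(Q)$. Let $\cN$
be its kernel. Each $\rho\in\cN$, together with the corresponding variation $v$ of
$-2\log w$, solves \eqref{eq:lin} with $\gamma=0$. Suppose that $v(\cdot,0)$ is a constant $a$.
Then
\[
\omega=-\tfrac12w(v-a),\qquad\zeta=\rho/w+\tfrac12z(v-a)
\]
vanish at $t=0$, satisfy Neumann conditions, and solve
\[
\partial_t\omega+\Delta\omega=q\omega+\tfrac12cw\rho,\qquad
\partial_t\zeta-\Delta\zeta=-q\zeta-\tfrac12cz\rho,\qquad\rho=z\omega+w\zeta .
\]
Lemma~\ref{lem:uc} gives $\rho=0$. Consequently, the conditions
$\int_\Omega v(\cdot,0)\gamma=0$, $\rho\in\cN$, define a subspace of $X$ of codimension
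$\dim\cN$.

If $\partial_g\cT\gamma$ lies in the range of $I-\partial_m\cT$, then \eqref{eq:lin} is solvable,
and \eqref{eq:sym} shows that $\gamma$ lies in this subspace. The map induced by
$\partial_g\cT$ from $X$ to the cokernel of $I-\partial_m\cT$ therefore has rank at least
$\dim\cN$, so it is onto. Thus $0$ is a regular value of $m-\cT(m,g)$. The equilibria form a
second countable smooth Banach manifold, whose projection to $X$ is a Fredholm map of index
zero. The critical points of this projection are the equilibria with $\cN\ne0$. By the
Sard--Smale theorem~\cite{Smale}, its critical values form a meagre set. By the implicit
function theorem, the equilibria with $\cN=0$ are covered by countably many smooth branches,
each defined on an open subset of $X$.

Apply this to $F_1$ and $F_2$. For each pair of branches, one from each game, the set of $g$ at
which their data agree is relatively closed in their common domain. By hypothesis, these
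countably many sets cover a nonempty open set up to a meagre set. By Baire's theorem one of
them contains a ball.
\end{proof}

\subsection{First-order linearization}

For $g\in O$ let $U_i(g)=u_i(\cdot,0)$ and let $R_i(g)$ be the derivative of $U_i$ at $g$. Thus
$R_i(g)\gamma=v(\cdot,0)$ for a solution of \eqref{eq:lin}. A bar will denote the difference
between the two games, as in $\overline U=U_1-U_2$. Equality of the data means that
\[
\int_\Omega\overline U(g)=0,\qquad\int_\Omega\overline U(g)\,g=0\qquad(g\in O).
\]
Differentiating the second identity in the direction $\gamma$ and using \eqref{eq:sym}, we get
\[
\int_\Omega\big(\overline U(g)+\overline R(g)g\big)\gamma=0\qquad(\gamma\in X).
\]
So $\overline U(g)+\overline R(g)g$ is constant in $x$, and it vanishes by the first identity.
This says that $\frac d{ds}\big(s\overline U(sg)\big)=0$. Hence, for $g\in O$ and $s$ near $1$,
\begin{equation}\label{eq:hom}
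\overline U(sg)=s^{-1}\overline U(g),\qquad\overline R(sg)=s^{-2}\overline R(g).
\end{equation}
The second relation is the derivative of the first with respect to $g$.

We will play this homogeneity against the following fact. Let $\phi$ be real analytic on
$(0,\infty)$, let $b>-1$ be nonzero, and let $n\ge1$ be an integer. Then
\begin{equation}\label{eq:fact}
s^n\phi(1+sb)\text{ is constant for $s$ near $1$}\quad\Longrightarrow\quad\phi\equiv0.
\end{equation}
Indeed, $(\mu-1)^n\phi(\mu)$ is then constant on $(0,\infty)$ and vanishes at $\mu=1$.

\subsection{High-frequency expansion}

Fix an equilibrium on one of the two branches, with $g$ smooth. Substituting $v=\sR(t)\rho$ in
\eqref{eq:lin} leads to the Riccati equation
\begin{equation}\label{eq:ric}
-\partial_t\sR+L\sR+\sR L^*+\sR M\sR=c .
\end{equation}
We solve it in $\Omega$, for $0\le t\le T/2$ and modulo smoothing operators, by a
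pseudodifferential operator~\cite[Chapter~18]{Hormander} with Weyl symbol
\[
r\sim\sum_{j\ge1}r_j,\qquad r_j=\sigma^{-j}a_j(x,t,\theta),\qquad
\sigma=2|\xi|^2,\quad\theta=\xi/|\xi|.
\]
The Weyl symbol is the Fourier transform in $y=x_1-x_2$ of the kernel, at fixed
$x=(x_1+x_2)/2$. The kernel of $L\sR+\sR L^*$ is obtained from that of $\sR$ by applying
\[
L_{x_1}+L_{x_2}=-2\Delta_y-\tfrac12\Delta_x
+\tfrac12\big(\nabla u(x_1)+\nabla u(x_2)\big)\cdot\nabla_x
+\big(\nabla u(x_1)-\nabla u(x_2)\big)\cdot\nabla_y .
\]
Expand in powers of $y$, and replace $\nabla_y$ by $\ii\xi$ and $y$ by $\ii\nabla_\xi$. The
symbol of $L\sR+\sR L^*$ becomes $(\sigma+\cK_0+\cK_1+\cdots)r$. Here $\cK_l$ lowers the degree
in $\xi$ by $2l$ and involves only spatial derivatives of $u$. We need
\begin{align*}
\cK_0r&=-\tfrac12\Delta_xr+\nabla u\cdot\nabla_xr
-\sum_{a,b}\partial_a\partial_bu\;\partial_{\xi_a}(\xi_br),\\
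\cK_1r&=-\tfrac18u'''\,\partial_\xi^2\partial_xr+\tfrac1{24}u''''\,\partial_\xi^3(\xi r)
\qquad(d=1),
\end{align*}
where primes on $u$ and $m$ denote $x$-derivatives.

The Weyl symbol of $M$ is $m|\xi|^2+\frac14\Delta m$. Terms of odd order in the composition
formula change sign when the order of the factors is reversed, so they cancel in $\sR M\sR$. The
part $\mathcal Q_j$ of degree $-2j$ of this product involves only $m,r_1,\dots,r_j$ and their
derivatives in $(x,\xi)$, and $\mathcal Q_1=m|\xi|^2r_1^2$. Thus \eqref{eq:ric} is solved by
the recursion
\begin{equation}\label{eq:rec}
\sigma r_1=c,\qquad
\sigma r_{j+1}=\partial_tr_j-\sum_{l=0}^{j-1}\cK_lr_{j-l}-\mathcal Q_j\quad(j\ge1).
\end{equation}
Let $\overline a_j(g)$ be the difference at $t=0$ of the coefficients $a_j$ of the two games.
It is a function of $x\in\Omega$ and $\theta$.

\begin{lemma}\label{lem:symbol}
If $g\in O$ is smooth and $s$ is near $1$, then $s^2\,\overline a_j(sg)=\overline a_j(g)$ for
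all $j\ge1$.
\end{lemma}

\begin{proof}
For each of the four equilibria involved, choose operators $\sR(t)$ with the symbol above,
smooth in $t$ and properly supported uniformly in $t$. Let $R$ be the corresponding derivative
$R_i(g)$ or $R_i(sg)$. For real $\chi\in C_c^\infty(\Omega)$ and a unit vector $\theta$, put
\[
\gamma_\lambda=(\ii\lambda)^{-1}\theta\cdot\nabla\big(\chi e^{\ii\lambda\theta\cdot x}\big).
\]
Its real and imaginary parts belong to $X$. We claim that, as $\lambda\to\infty$,
\begin{equation}\label{eq:param}
\int_\Omega(R\gamma_{-\lambda})\,\gamma_\lambda
=\int_\Omega(\sR(0)\gamma_\lambda)\,\gamma_{-\lambda}+O(\lambda^{-\infty}).
\end{equation}

The operator $L^*+M\sR$ is $-\Delta$ plus an operator of order one. Put $\tau=\lambda^2t$, and
let $b(x,\tau)$ be a polynomial in $\tau$ with coefficients in $C_c^\infty(\Omega)$. Taylor's
formula in $t$ and the expansion of a pseudodifferential operator on an oscillating function give
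\[
(\partial_t+L^*+M\sR)\big(e^{\ii\lambda\theta\cdot x-\tau}b\big)\sim
\lambda^2e^{\ii\lambda\theta\cdot x-\tau}
\Big(\partial_\tau b+\sum_{l\ge1}\lambda^{-l}E_lb\Big).
\]
The $E_l$ are differential operators in $x$ with coefficients polynomial in $\tau$. The expansion
is uniform for $0\le t\le T/2$, because $e^{-\tau}$ absorbs all powers of $\tau$. Given $n\ge1$,
successive integration in $\tau$ produces polynomials $b_0,\dots,b_n$ such that
$\rho_\lambda=e^{\ii\lambda\theta\cdot x-\tau}\sum_{j\le n}\lambda^{-j}b_j$ satisfies
\[
\rho_\lambda(\cdot,0)=\gamma_\lambda,\qquad
e_\lambda:=(\partial_t+L^*+M\sR)\rho_\lambda=O(\lambda^{1-n})\quad\text{in }L^\infty_tL^2_x .
\]
With $v_\lambda=\sR\rho_\lambda$ we also have
\[
-\partial_tv_\lambda+Lv_\lambda-c\rho_\lambda
=\big(-\partial_t\sR+L\sR+\sR L^*+\sR M\sR-c\big)\rho_\lambda-\sR e_\lambda=O(\lambda^{1-n}),
\]
since the operator in parentheses is smoothing. The pair $(v_\lambda,\rho_\lambda)$ is supported
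in a fixed compact subset of $\Omega$ and is exponentially small at $t=T/2$. The exact solution of
\eqref{eq:lin} obtained by differentiating the branch in the direction $\gamma_{-\lambda}$ is
$O(\lambda^3)$ in $W^{2,1}_p$. Applying the computation \eqref{eq:green} to these two pairs on
$[0,T/2]$ gives \eqref{eq:param} with error $O(\lambda^{4-n})$. This proves the claim.

Let $\mathsf S$ be the combination of the four operators $\sR(0)$ that corresponds to
$s^2\overline R(sg)-\overline R(g)$. By \eqref{eq:hom} and \eqref{eq:param},
$\int(\mathsf S\gamma_\lambda)\gamma_{-\lambda}=O(\lambda^{-\infty})$. If the symbol of
$\mathsf S$ had a first nonzero term $\sigma^{-j}\beta(x,\theta)$, this integral would equal
$(2\lambda^2)^{-j}\big(\int\beta(x,\theta)\chi^2dx+o(1)\big)$. As $\chi$ and $\theta$ are
arbitrary, no such term exists.
\end{proof}

Next we find the first coefficient that depends on $u$. We write $[m]$ for any expression that
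depends only on $x$, on the function $F_m$, and on $m$ and its spatial derivatives. By
\eqref{eq:rec}, $a_1=c$ and
\[
a_2=\big(\partial_t+\tfrac12\Delta-\nabla u\cdot\nabla\big)c
+c\big(\Delta u-2D^2u(\theta,\theta)\big)-\tfrac12mc^2 .
\]
Since $(\partial_t-\nabla u\cdot\nabla)m=\Delta m+m\Delta u$, we obtain
\begin{equation}\label{eq:a2}
a_2=(F_m+mF_{mm})\Delta u-2F_m\,D^2u(\theta,\theta)-\nabla_xF_m\cdot\nabla u+[m].
\end{equation}
Here $\nabla_x$ acts on the first argument of $F_m$ only.

For $d=1$ and a separable cost, \eqref{eq:a2} is $(mG''-G')u''+[m]$. For nonconstant $G$, the
dependence on $u$ disappears exactly when $G'(m)=\kappa m$ with $\kappa\ne0$. We call this the
\emph{critical case}. In it,
\[
a_1=\kappa m,\qquad a_2=\tfrac32\kappa m''-\tfrac12\kappa^2m^3 ,
\]
so $\mathcal Q_2$ does not involve $u$. Using
\[
\partial_\xi(\xi\sigma^{-2})=-3\sigma^{-2},\qquad\partial_\xi^2\sigma^{-1}=12\sigma^{-2},\qquad
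\partial_\xi^3(\xi\sigma^{-1})=-12\sigma^{-2},
\]
we get from \eqref{eq:rec}
\[
a_3=(\partial_t-u'\partial_x-3u'')a_2+\tfrac32\kappa m'u'''+\tfrac12\kappa mu''''+[m].
\]
The equation $\partial_tm=m''+(mu')'$ gives
\[
(\partial_t-u'\partial_x-3u'')m^3=[m],\qquad
(\partial_t-u'\partial_x-3u'')m''=3m'u'''+mu''''+[m].
\]
Therefore, in the critical case,
\begin{equation}\label{eq:a3}
a_3=2\kappa\,(mu''''+3m'u''')+[m].
\end{equation}

Put $J=3$ in the critical case and $J=2$ otherwise. Let $\cL_mu$ be the part of \eqref{eq:a3},
respectively \eqref{eq:a2}, that is linear in $u$. We have shown that
\begin{equation}\label{eq:structure}
a_j=[m]\quad(j<J),\qquad a_J=\cL_mu+[m].
\end{equation}

\subsection{Recovery of the cost}

\begin{lemma}\label{lem:rigid}
Let $\cL_m$ be associated with a cost satisfying (a) or (b) of Theorem~\ref{thm:unique}. Let
$1+g\in\cP$ be smooth with $\{g\ne0\}$ dense in $\Omega$, and let $n\in\{1,2\}$. Suppose that
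$\varphi\in C^1(\Ob)\cap C^\infty(\Omega)$ satisfies $\partial_\nu\varphi=0$, and that
$s^n\cL_{1+sg}\varphi$ is independent of $s$ near $1$, for all $x$ and $\theta$. Then $\varphi$
is constant.
\end{lemma}

\begin{proof}
Let $d\ge2$, so that (b) holds. Subtracting the values at two unit vectors shows that
\[
s^nF_m(x,1+sg(x))\,\big(D^2\varphi(\theta,\theta)-D^2\varphi(\tilde\theta,\tilde\theta)\big)
\]
is independent of $s$. By \eqref{eq:fact}, $D^2\varphi$ is a multiple of the identity on a dense
set, and hence everywhere. Write $D^2\varphi=\beta(x)I$. Then
$\partial_a\beta=\partial_b(\partial_a\partial_b\varphi)=0$ for $b\ne a$, so $\beta$ is constant.

Let $d=1$. Outside the critical case $mG''-G'\not\equiv0$, and \eqref{eq:fact} gives
$\varphi''=0$. In the critical case the polynomial
$s^n\varphi''''+s^{n+1}(g\varphi''''+3g'\varphi''')$ is constant in $s$. Hence $\varphi''''=0$
and $g'\varphi'''=0$. The function $g$ is nonzero and has mean zero, so it is not constant.
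Thus $\varphi'''=0$.

In all cases $\varphi$ is a polynomial of degree at most two. The Neumann condition forces the
constant $\Delta\varphi$ to be zero, and then $\varphi$ to be constant.
\end{proof}

We now prove the theorem in four steps.

\medskip\noindent\emph{Step 1: dependence on the density.}
Given $x\in\Omega$, choose a smooth $g\in O$ with $g(x)\ne0$. By Lemma~\ref{lem:symbol} with
$j=1$, the quantity $s^2\,\overline F_m(x,1+sg(x))$ is constant near $s=1$. So
$\overline F_m(x,\cdot)=0$ by \eqref{eq:fact}, and
\[
F_1(x,m)-F_2(x,m)=\overline f(x)\qquad\text{for some }\overline f\in C^\infty(\Ob).
\]
In particular $J$, $\cL_m$ and the expressions $[m]$ are the same for the two games.

\medskip\noindent\emph{Step 2: the initial value function.}
Fix a smooth $g\in O$ with $\{g\ne0\}$ dense. To find one, take any smooth $g_0\in O$ and a
nonconstant Neumann eigenfunction $\phi_1$. The zero sets of $g_0+\epsilon\phi_1$ for different
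$\epsilon$ meet only in the null set $\{\phi_1=0\}$, so all but countably many of them are null.

By \eqref{eq:structure} and \eqref{eq:hom},
\[
s^2\,\overline a_J(sg)=s^2\cL_{1+sg}\overline U(sg)=s\,\cL_{1+sg}\overline U(g).
\]
Lemmas~\ref{lem:symbol} and~\ref{lem:rigid} show that $\overline U(g)$ is constant. Its mean is
zero, so $\overline U(sg)=0$ for all $s$ near $1$.

\medskip\noindent\emph{Step 3: dependence on the state.}
For $m_0=1+sg$, the two equilibria now have the same $u$ and $m$ at $t=0$. By \eqref{eq:mfg} they
have the same $\partial_tm$ there, and $\partial_t\overline u(\cdot,0)=-\overline f$. In
particular $\partial_\nu\overline f=0$, by \eqref{eq:neumann}. By \eqref{eq:structure}, the
symbols $r_1,\dots,r_J$ of the two games agree at $t=0$. In \eqref{eq:rec} with $j=J$, only the
term $\partial_tr_J$ can therefore differ, and
\[
\overline a_{J+1}(sg)=\cL_{1+sg}\,\partial_t\overline u(\cdot,0)=-\cL_{1+sg}\overline f .
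\]
Lemmas~\ref{lem:symbol} and~\ref{lem:rigid} show that $\overline f$ is constant.

\medskip\noindent\emph{Step 4: the constant.}
The pairs $(u_1,m_1)$ and $(u_2-t\overline f,m_2)$ solve the differential equations and boundary
conditions in \eqref{eq:mfg} for the cost $F_1$, and they agree at $t=0$. The difference of their
Hopf--Cole variables satisfies the hypotheses of Lemma~\ref{lem:uc}, so the pairs coincide. At
$t=T$ this gives $T\overline f=0$. Hence $F_1=F_2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:nonunique}}\label{sec:proof2}

We first find a counterexample with finitely many states. We then reproduce it approximately by
tunneling between narrow wells, and finally remove the error by a fixed point argument. The
reduction of a multiple well operator to a matrix is classical~\cite{HS,Simon}. The strategy of
transplanting a stable example from a graph goes back to Colin de Verdi\`ere~\cite{CdV}. The
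notation of this section is independent of Section~\ref{sec:proof1}. On $\R^n$ we use the maximum
norm, and we take logarithms and quotients of vectors componentwise.

\subsection{A model with finitely many states}

\begin{lemma}\label{lem:finite}
For every $N$ there are $n$, a vector $\bc\in(0,\infty)^n$, and a symmetric tridiagonal
$n\times n$ matrix $\bK$ with zero diagonal and $\bK_{j,j+1}>0$, such that the map
\[
\bw(\bp)=e^{T(\bK+\diag\bp)}\bc,\qquad\bp\in\R^n,
\]
takes the same value at $N$ distinct points $\bp^1,\dots,\bp^N$, and has an invertible derivative
at each of them.
\end{lemma}

\begin{proof}
By scaling $\bK$ and $\bp$ we may take $T=1$. Consider
\begin{equation}\label{eq:four}
y'=\begin{pmatrix}p_1&1&0&0\\1&p_2&1&0\\0&\beta&p_3&1\\0&0&0&p_4\end{pmatrix}y,
\qquad y(0)=\begin{pmatrix}1\\0\\0\\\epsilon\end{pmatrix}.
\end{equation}
We will choose $\beta,\epsilon>0$ so that $(p_1,\dots,p_4)\mapsto y(1)$ has a negative Jacobian
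determinant at some point. The error terms below are holomorphic in the variables being
differentiated and uniform on complex neighborhoods, so the expansions can be differentiated.

\smallskip\noindent\emph{Two states.}
Let $\beta=\epsilon=0$, and write $\eta_i(p_1,p_2)=y_i(1)$ for $i=1,2$. Adding a constant to both
$p_1$ and $p_2$ shows that $\partial_1\eta_1+\partial_2\eta_1=\eta_1$. Duhamel's formula gives
\[
\eta_1(0,p_2)\ge\iint_{0<s<t<1}e^{p_2(t-s)}\,ds\,dt=\frac{e^{p_2}-1-p_2}{p_2^2}.
\]
Hence $\partial_2\log\eta_1>2/3$ at some point. We fix such a point $(p_1,p_2)$. At it,
\begin{equation}\label{eq:two}
2\partial_1\eta_1-\partial_2\eta_1<0 .
\end{equation}

\smallskip\noindent\emph{Three states.}
Keep $\epsilon=0$, and take $p_3=\Lambda$ and $\beta=\Lambda^{9/2}e^{-\Lambda}$ with $\Lambda$
large. Expand $y$ in powers of $\beta$ by Duhamel's formula. The terms of order at least two
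contribute $O(\beta^2e^\Lambda)$ at $t=1$. The first-order term of $(y_1,y_2)$ has Laplace
transform
\[
\frac{\beta\,(1,\ \lambda-p_1)}{(\lambda-\Lambda)D(\lambda)^2},\qquad
D(\lambda)=(\lambda-p_1)(\lambda-p_2)-1 .
\]
At $t=1$ the zeros of $D$ contribute $O(\beta)$, and the pole at $\Lambda$ contributes
$\Lambda^{9/2}D(\Lambda)^{-2}(1,\Lambda-p_1)$. Therefore
\begin{align*}
y_1(1)&=\eta_1+\Lambda^{1/2}+O(\Lambda^{-1/2}),\\
y_2(1)&=\eta_2+\Lambda^{3/2}+\Lambda^{1/2}(p_1+2p_2)+O(\Lambda^{-1/2}).
\end{align*}
It follows that
\[
\mu:=\det\frac{\partial(y_1(1),y_2(1))}{\partial(p_1,p_2)}
=\Lambda^{1/2}(2\partial_1\eta_1-\partial_2\eta_1)+O(1).
\]
By \eqref{eq:two} we can fix $\Lambda$, and with it $\beta$, so that $\mu<0$.

\smallskip\noindent\emph{Four states.}
Take $p_4=\Gamma$ and $\epsilon=\Gamma^{5/2}e^{-\Gamma}$ with $\Gamma$ large. Let $S$ be the upper
left $3\times3$ block in \eqref{eq:four}, and let $\mathbf e_j$ denote the coordinate vectors. The
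fourth state adds to $(y_1,y_2,y_3)(1)$ the vector
\[
\Gamma^{5/2}(\Gamma-S)^{-1}(I-e^{S-\Gamma})\mathbf e_3
=\Gamma^{3/2}\mathbf e_3+\Gamma^{1/2}(\mathbf e_2+p_3\mathbf e_3)+O(\Gamma^{-1/2}).
\]
The Jacobian determinant of these three components in $(p_1,p_2,p_3)$ is thus
$\Gamma^{1/2}\mu+O(1)$, which is negative for large $\Gamma$. The last component
$y_4(1)=\epsilon e^{p_4}$ depends on $p_4$ alone and is increasing. So the full determinant is
negative.

It stays negative if the $(4,3)$ entry of the matrix and the two zero initial values are made
slightly positive. Conjugation by a positive diagonal matrix then makes the matrix symmetric,
without changing the sign of the determinant. We have found $\bK$ and $\bc$ with $n=4$ such that
$\det D\bw<0$ somewhere.

\smallskip\noindent\emph{Multiple preimages.}
The homotopy $\bp\mapsto\log\big(e^{s\bK+\diag\bp}\bc\big)$, $0\le s\le1$, is proper. To see
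this, let $y(t)=e^{t(s\bK+\diag\bp)}\bc$ and suppose that $\log y(1)$ is bounded. The inequality
$y_j(1)\ge e^{p_j}c_j$ bounds each $p_j$ from above, and so $y$ is bounded on $[0,1]$. For $p_j<0$
we then have $y_j(1)\le e^{p_j}c_j+C/|p_j|$, which bounds $p_j$ from below.

At $s=0$ the map is a translation, so $\log\bw$ has degree one. The image of $\{\det D\bw<0\}$ is
open and nonempty, and by Sard's theorem it contains a regular value. This value has at least
three preimages. A direct sum of $l$ copies of the model has a regular value with at least $3^l$
preimages. Choose $3^l\ge N$ and join consecutive blocks by small positive entries. By the implicit
function theorem, $N$ nondegenerate preimages persist.
\end{proof}

\subsection{Realization by potential wells}

Fix the objects of Lemma~\ref{lem:finite}. We may assume that $B$ is centered at the origin and that
$w_0(0)=1$. We may also multiply $\bc$ by any positive constant.

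Choose $0\le\chi_j\in C_c^\infty(\R^d)$ such that $\Psi_j=(1-\Delta)^{-1}\chi_j$ satisfies
\[
\|\Psi_j\|_{L^2(\R^d)}=1,\qquad\int_{\R^d}\Psi_j=c_j\qquad(j=1,\dots,n).
\]
This is possible once all $c_j$ are large. Indeed, for the dilates $\chi(\cdot/r)$ of a fixed bump,
the ratio $\int\Psi/\|\Psi\|_2$ is continuous in $r$ and at least a constant times $r^{d/2}$. From the
asymptotics of the fundamental solution of $1-\Delta$,
\begin{equation}\label{eq:decay}
\Psi_j(y)\asymp(1+|y|)^{-(d-1)/2}e^{-|y|},\qquad|\nabla\Psi_j(y)|\le Ce^{-|y|}.
\end{equation}
The operator $H_j=-\Delta+1-\chi_j/\Psi_j$ on $L^2(\R^d)$ has essential spectrum $[1,\infty)$ and
the positive null vector $\Psi_j$. So $\Psi_j$ is its ground state, and for some $\gamma\in(0,1)$,
\begin{equation}\label{eq:gap1}
\langle H_j\phi,\phi\rangle\ge\gamma\big(\|\phi\|_2^2-\langle\phi,\Psi_j\rangle^2\big).
\end{equation}

Let $k$ be a large parameter. By \eqref{eq:decay} and the intermediate value theorem, we can place
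points $y_1=0,y_2,\dots,y_n$ in this order on a line so that
\begin{equation}\label{eq:tune}
k^2\int_{\R^d}\chi_j(y-y_j)\,\Psi_{j+1}(y-y_{j+1})\,dy=\bK_{j,j+1}.
\end{equation}
Then $|y_{j+1}-y_j|=(2+o(1))\log k$. The integral is unchanged if $j$ and $j+1$ are exchanged, because
$(1-\Delta)^{-1}$ is symmetric. Fix $0\le\zeta\in C_c^\infty(B)$ equal to $1$ near the origin, and set
\begin{gather*}
\psi_j(x)=k^{d/2}\zeta(x)\Psi_j(kx-y_j),\qquad P_j(x)=k^2(\chi_j/\Psi_j)(kx-y_j),\\
P=\sum_jP_j,\qquad A_k=\Delta-k^2+P .
\end{gather*}
For a fixed $r_0$, the function $P_j$ is supported in $B_j=\{|kx-y_j|\le r_0\}\subset B$.

Up to an exponentially small error, $A_k\psi_j=\sum_{i\ne j}P_i\psi_j$. By \eqref{eq:decay} and
\eqref{eq:tune}, the function $P_i\psi_j$ is $O(k^{d/2})$ if $|i-j|=1$ and $o(k^{d/2})$ if $|i-j|>1$.
It follows that, for $1\le r\le\infty$,
\begin{equation}\label{eq:quasi}
\begin{gathered}
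\|\psi_j\|_r+\|A_k\psi_j\|_r\le Ck^{d/2-d/r},\\
\langle\psi_i,\psi_j\rangle\to\delta_{ij},\qquad
\langle\psi_i,A_k\psi_j\rangle\to\bK_{ij},\qquad
k^{d/2}\langle w_0,\psi_j\rangle\to c_j .
\end{gathered}
\end{equation}

Take smooth functions $\eta_0,\dots,\eta_n$ with $\sum\eta_j^2=1$ and
$|\nabla\eta_j|\le Ck/\log k$. For $j\ge1$ we require $\eta_j=1$ where $|kx-y_j|\le\frac14\log k$, and
$\eta_j=0$ where $|kx-y_j|\ge\frac12\log k$. The quadratic form $\mathfrak a$ of $-A_k$ satisfies the
IMS localization formula (see~\cite{Simon})
\[
\mathfrak a(\phi)=\sum_{j=0}^n\mathfrak a(\eta_j\phi)-\sum_{j=0}^n\|\phi\nabla\eta_j\|_2^2 .
\]
We have $\mathfrak a(\eta_0\phi)\ge k^2\|\eta_0\phi\|_2^2$. To the terms with $j\ge1$ we apply
\eqref{eq:gap1} after scaling. Since $\|\eta_j\psi_j-\psi_j\|_2\to0$, we obtain for large $k$
\begin{equation}\label{eq:gap}
\mathfrak a(\phi)\ge\tfrac12\gamma k^2\|\phi\|_2^2\qquad
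\text{if }\phi\in H^1(\Omega),\ \phi\perp\psi_1,\dots,\psi_n .
\end{equation}

We now perturb $A_k$ by a function $h\in C(\Ob)$. Define
\begin{gather*}
(\pi h)_j=\frac{\int_\Omega h\psi_j^2}{\int_\Omega\psi_j^2},\qquad
w[h]=e^{T(A_k+h)}w_0,\qquad\dot w[h]=(A_k+h)w[h],\\
\Theta(h)=\frac{\dot w[h]}{w[h]}-\log w[h].
\end{gather*}
The counterparts in the finite model are $\dot\bw(\bp)=(\bK+\diag\bp)\bw(\bp)$ and
\[
\frac{\dot\bw(\bp)}{\bw(\bp)}-\log\bw(\bp)=\bp-\Xi(\bp),\qquad\text{where}\quad
\Xi=\log\bw-\frac{\bK\bw}{\bw}.
\]

\begin{proposition}\label{prop:limit}
For every compact set $\cZ\subset\R^n$ there is a constant $C_0$ with the following property. Let $M>0$,
and let $h,h_0\in C(\Ob)$ satisfy $\|h\|_\infty,\|h_0\|_\infty\le M$ and $\pi h,\pi h_0\in\cZ$. Then, for
$k$ large in terms of $M$ and $\cZ$,
\begin{gather}
\|\Theta(h)-\Theta(h_0)\|_\infty\le C_0,\label{eq:bound}\\
\pi\big(\Theta(h)-\Theta(h_0)\big)=\pi h-\pi h_0-\Xi(\pi h)+\Xi(\pi h_0)+o(1).\label{eq:limit}
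\end{gather}
The constant $C_0$ is independent of $M$, and the error tends to zero as $k\to\infty$, uniformly in $h$
and $h_0$.
\end{proposition}

\begin{proof}
Write $A=A_k+h$. Unless stated otherwise, constants may depend on $M$, but not on $h$ or $k$.

\smallskip\noindent\emph{The slow modes.}
By \eqref{eq:quasi}, \eqref{eq:gap} and the min--max principle, $A$ has $n$ eigenvalues of size $O(1)$,
which we call slow. The rest of its spectrum lies below $-\gamma k^2/3$. Let $\Pi$ be the projection onto
the slow eigenfunctions. As $\|A\psi_j\|_2=O(1)$, we have $\|\psi_j-\Pi\psi_j\|_2=O(k^{-2})$.

For $r\in\{1,\infty\}$ and $\phi$ in the domain of $A$,
\begin{equation}\label{eq:Lr}
\|\phi\|_r\le Ck^{d/2-d/r}\|\phi\|_2+Ck^{-2}\|A\phi\|_r .
\end{equation}
For $r=1$, write $(k^2-\Delta)\phi=(P+h)\phi-A\phi$, and use
$\|(k^2-\Delta)^{-1}\|_{L^1\to L^1}\le k^{-2}$ and $\|P\|_2\le Ck^{2-d/2}$. For $r=\infty$, write
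$\phi=e^{A/k^2}\phi-\int_0^{1/k^2}e^{tA}A\phi\,dt$. The potential in $A$ is $O(k^2)$, so for $t\le k^{-2}$
the kernel of $e^{tA}$ is at most a constant times the Neumann heat kernel. The bound
$\|e^{t\Delta}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ then gives \eqref{eq:Lr}.

Apply \eqref{eq:Lr} first to a normalized slow eigenfunction $\varphi$, and then to $\psi_j-\Pi\psi_j$.
This yields
\begin{equation}\label{eq:slow}
\|\varphi\|_r\le Ck^{d/2-d/r},\qquad\|\psi_j-\Pi\psi_j\|_r\le Ck^{d/2-d/r-2}\qquad(r=1,2,\infty).
\end{equation}
By \eqref{eq:quasi} and \eqref{eq:slow}, the functions $\Pi\psi_j$ form an asymptotically orthonormal basis
of the range of $\Pi$. In this basis $A$ has matrix $\bK+\diag(\pi h)+o(1)$, and $k^{d/2}\Pi w_0$ has
coordinates $\bc+o(1)$. By the spectral gap and the heat kernel bound, $(I-\Pi)w_0$ contributes
$O(e^{-\gamma Tk^2/4})$ in $L^\infty$ to $w[h]$ and to $\dot w[h]$. Therefore, for every fixed $R$,
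uniformly on $\{|kx-y_j|\le R\}$,
\begin{equation}\label{eq:wells}
w[h]=\Psi_j(kx-y_j)\big(\bw_j(\pi h)+o(1)\big),\qquad
\dot w[h]=\Psi_j(kx-y_j)\big(\dot\bw_j(\pi h)+o(1)\big).
\end{equation}

\smallskip\noindent\emph{Away from the wells.}
Here $w[h]$ is very small, and we need relative estimates. Let $X_t$ be the reflected Brownian motion in
$\Ob$ with generator $\Delta$. Let $\tau$ be its hitting time of $\bigcup B_j$, and put
$\vartheta(x)=\E_xe^{-k^2\tau}$. For each fixed $s>0$, positivity of the Neumann heat kernel gives
\[
\vartheta(x)\ge e^{-k^2s}\,\mathbb P_x(X_s\in B_1)\ge c_s\,k^{-d}e^{-k^2s},\qquad c_s>0 .
\]
Since $s$ is arbitrary, $\log\vartheta=o(k^2)$ uniformly on $\Ob$.

Let $\varphi$ be a slow eigenfunction with eigenvalue $\lambda$, and let $M'=O(1)$ bound $|h-\lambda|$. The
Feynman--Kac formula and optional stopping give
\[
\varphi(x)=\E_x\Big[\exp\Big(-k^2\tau+\int_0^\tau(h(X_t)-\lambda)\,dt\Big)\varphi(X_\tau)\Big].
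\]
By Jensen's inequality, $\E_xe^{-(k^2-M')\tau}\le\vartheta^{1-M'/k^2}=(1+o(1))\vartheta$. Hence
\[
\big|\varphi(x)-\E_x[e^{-k^2\tau}\varphi(X_\tau)]\big|
\le\|\varphi\|_\infty\,\E_x\big[e^{-k^2\tau}(e^{M'\tau}-1)\big]
=o(1)\,\|\varphi\|_\infty\,\vartheta(x).
\]
By \eqref{eq:slow}, $|\langle w_0,\varphi\rangle|\,\|\varphi\|_\infty=O(1)$. Also
$e^{-\gamma Tk^2/4}=o(\min\vartheta)$. Summing over the slow modes and adding the remainder, we find that,
uniformly on $\Ob$,
\[
w[h](x)=\E_x\big[e^{-k^2\tau}w[h](X_\tau)\big]+o(\vartheta(x)),
\]
and the same holds for $\dot w[h]$. Insert \eqref{eq:wells} with $R=r_0$. For large $k$ we get
\[
C_1^{-1}\vartheta\le w[h]\le C_1\vartheta,\qquad|\dot w[h]|\le C_1\vartheta\qquad\text{on }\Ob .
\]
The constant $C_1$ depends only on the values of $\bw$ and $\dot\bw$ on $\cZ$ and on the $\Psi_j$, and not on
$M$. This proves \eqref{eq:bound}.

By \eqref{eq:wells}, on $\{|kx-y_j|\le R\}$ the function $\Theta(h)-\Theta(h_0)$ equals the $j$th component of
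the right side of \eqref{eq:limit}. The complement of this set has small $\psi_j^2\,dx$-measure when $R$ is
large, uniformly in $k$, and \eqref{eq:bound} applies there. This proves \eqref{eq:limit}.
\end{proof}

\subsection{Exact matching of the data}

In the variable $\mathbf z=\log\bw$ we have $\Xi_i=z_i-\sum_j\bK_{ij}e^{z_j-z_i}$. The Jacobian matrix of
this expression is strictly diagonally dominant. By Lemma~\ref{lem:finite}, the values $\Xi(\bp^i)$ therefore
coincide, and the matrices $D_i=D\Xi(\bp^i)$ are invertible. Choose $\epsilon>0$ so small that the closed balls
$\cZ_i$ of radius $\epsilon$ about the $\bp^i$ are disjoint and
\[
\big|\bp-D_i^{-1}\big(\Xi(\bp)-\Xi(\bp^1)\big)-\bp^i\big|\le\epsilon/2\qquad(\bp\in\cZ_i).
\]
Then choose $0<\delta<\min\{1,\epsilon\}$ such that
\[
\big|D_i^{-1}\big(\Xi(\bp)-\Xi(\bp^1)\big)\big|\le\epsilon/4\qquad(|\bp-\bp^1|\le\delta,\ 1\le i\le N).
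\]
Let $\cZ=\bigcup\cZ_i$, and let $C_0$ be given by Proposition~\ref{prop:limit}.

The functions $\eta_1,\dots,\eta_n$ have disjoint supports in $B$, and $(\pi\eta_j)_i\to\delta_{ij}$. For large
$k$ the map $\pi$ thus has a linear right inverse $E:\R^n\to C_c^\infty(B)$ with $\|E\bp\|_\infty\le2|\bp|$.
Define
\[
h_*=-\tfrac12f_*+E\big(\bp^1+\tfrac12\pi f_*\big),\qquad f_0=-2(P+h_*).
\]
Then $\pi h_*=\bp^1$, and $f_0=f_*$ outside $B$. Let $f$ be smooth with $\|f-f_0\|_\infty\le\delta$, and write
$f=-2(P+h_0)$. We have $|\pi h_0-\bp^1|\le\delta$ and
\[
\|h_0\|_\infty\le M_0:=\tfrac32\|f_*\|_\infty+2|\bp^1|+1 .
\]
Put $M=3(M_0+C_0)+2\max_{\cZ}|\bp|$, which does not depend on $k$. On the nonempty closed convex set
\[
\mathcal C_i=\{h\in C(\Ob):\ \|h\|_\infty\le M,\ \pi h\in\cZ_i\},
\]
consider the maps
\begin{align*}
\Phi(h)&=h_0+\Theta(h)-\Theta(h_0),\\
\Phi_i(h)&=(I-E\pi)\Phi(h)+E\big(\pi h-D_i^{-1}\pi(h-\Phi(h))\big).
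\end{align*}
By \eqref{eq:limit},
\[
\pi\Phi_i(h)=\pi h-D_i^{-1}\big(\Xi(\pi h)-\Xi(\pi h_0)\big)+o(1).
\]
We fix $k$, independently of $f$, so large that this error is at most $\epsilon/4$ and \eqref{eq:bound} holds.
Then $\pi\Phi_i(h)\in\cZ_i$ and $\|\Phi_i(h)\|_\infty\le M$. Thus $\Phi_i$ maps $\mathcal C_i$ into itself.

The operators $A_k+h$ are bounded perturbations of the generator of an analytic semigroup on $L^r(\Omega)$,
$d<r<\infty$. Hence $w[h]$ and $\dot w[h]$ are continuous and bounded functions of $h\in\mathcal C_i$ with values
in $W^{2,r}(\Omega)$. Moreover $w[h]$ has a positive lower bound. So $\Phi_i$ is continuous and compact, and by
Schauder's theorem it has a fixed point $h_i\in\mathcal C_i$. Applying $\pi$ to $h_i=\Phi_i(h_i)$ gives
$\pi h_i=\pi\Phi(h_i)$. It then follows that $h_i=\Phi(h_i)$.

Write $b=w[h_0]$ and $z=w[h_i]/b$. Since $\dot w[h]/w[h]=\Delta w[h]/w[h]-k^2+P+h$, the equation
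$h_i=\Phi(h_i)$ becomes
\[
\nabla\cdot(b^2\nabla z)=b^2z\log z\quad\text{in }\Omega,\qquad
\partial_\nu z=0\quad\text{on }\partial\Omega .
\]
Multiplying by $\log z$ and integrating, we obtain
\[
\int_\Omega b^2\Big(\frac{|\nabla z|^2}{z}+z(\log z)^2\Big)dx=0 .
\]
Hence $w[h_i]=w[h_0]$.

It remains to check smoothness. We now have $h_i=h_0+(\dot w[h_i]-\dot w[h_0])/b$, where $h_0$, $\dot w[h_0]$ and
$b$ are smooth. Thus $h_i\in C^\alpha(\Ob)$. The function $\dot w[h_i]$ lies in the domain of every power of
$A_k+h_i$. By elliptic regularity, it belongs to $C^{l+2+\alpha}(\Ob)$ whenever $h_i\in C^{l+\alpha}(\Ob)$.
Induction gives $h_i\in C^\infty(\Ob)$.

The functions $f_i=-2(P+h_i)$ are distinct, because the sets $\cZ_i$ are disjoint. They satisfy
\[
e^{T(\Delta-f_i/2)}w_0=e^{k^2T}w[h_i]=e^{k^2T}w[h_0]=e^{T(\Delta-f/2)}w_0,
\]
which completes the proof.\hfill$\square$

\section{Concluding remarks}\label{sec:conclusion}

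For separable costs that are analytic in the density, the data \eqref{eq:data} identify every smooth state cost
exactly when the players interact. The proofs explain why. With interaction, a short wave in the initial density
changes the value function before it diffuses away, and the response carries local information about $f$. Without
interaction, all experiments see the same function $u(\cdot,0)$, and the map from $f$ to this function is not
injective.

Several questions remain. We have not treated hidden-branch data for costs that are merely smooth in $m$, or
non-separable costs in dimension one. Theorem~\ref{thm:unique} contains no stability estimate, and it would be
interesting to know how stability deteriorates as the interaction tends to zero. Finally, the costs in
Theorem~\ref{thm:nonunique} have deep wells, and the construction depends on $N$. We do not know whether a single
initial value function can come from infinitely many smooth costs.

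\end{document}
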